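# SUMS OF SQUARES ON A GRID BELOW THE INTERPOLATION DEGREE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\mathbb K$ be a product of $n$ finite sets of reals of sizes $m_i\ge2$, and let $r=\sum_i(m_i-1)$. A polynomial nonnegative on $\mathbb K$ is known to agree there with a sum of squares of polynomials of degree at most $r$. We show that for a polynomial of degree $d$, one may replace $r$ by $r-n/2+d/2+O(\sqrt n)$ on every grid, and by $3r/4+d/2+O(n)$ on equally spaced grids. For $\mathbb K=A^n$ with $A$ and $d$ fixed, and polynomials whose positive values on $\mathbb K$ differ by a factor $e^{o(n)}$ at most, we obtain the bound $(\theta(A)+o(1))n$, where $\theta(A)$ is the value of a convex problem on $A$ alone. This constant is optimal if $d\ge2|A|-2$, and already for quadratics if $A$ is rational. It exceeds $(|A|-1)/2$ whenever $|A|\ge3$, so the halving of the degree known for binary variables fails for all larger sets.

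## 1. INTRODUCTION

We study the degree needed to certify that a real polynomial $p$ is nonnegative on a grid

$$\mathbb K:=A_1\times\dots\times A_n=\{x\in\mathbb R^n\,|\,g_1(x)=\dots=g_n(x)=0\},\qquad g_i(x):=\prod_{a\in A_i}(x_i-a),$$

where $A_i\subset\mathbb R$ has $m_i\ge2$ points. The certificates are the identities

$$p=\sum_ju_j^2+\sum_{i=1}^ng_ih_i,\tag{1.1}$$

and $\operatorname{sos}(p)$ denotes the least possible value of $\max_j\deg u_j$. Applied to $p-p^*$, this number determines when the semidefinite relaxations $\mathbb Q_k$ of the discrete problem

$$\mathbb P\ \to\ p^*:=\min_{x\in\mathbb K}p(x)$$

become exact.

Let $r:=\sum_i(m_i-1)$, the degree needed for interpolation on $\mathbb K$. Lasserre [16, Theorems 3.2 and 4.2] obtained the bound $r+v$, where $v$ depends on $\deg p$ and $\max_im_i$. Laurent [18] reduced it to $r$; see also Parrilo [19]. Hua and Qu [11] and Baldi, Krick and Mourrain [2] extended this bound to other finite varieties, and Huang [12] gives a recent account of the known results.

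To our knowledge, a smaller bound for real grids was available only when all $m_i=2$. There, Fawzi, Saunderson and Parrilo [9] obtained $\lceil n/2\rceil$ for quadratic forms, and Sakaue, Takeda, Kim and Ito [22] obtained $\lceil(n+d-1)/2\rceil$ in degree $d$. The term $n/2$ is necessary [10, 17, 5, 15]. These upper bounds use the group structure of the cube, as do the error estimates of Slot and Laurent [23].

Our first result holds for every grid and every $p\ge0$ on $\mathbb K$ of degree at most $d$. With an absolute constant $C$,

$$\operatorname{sos}(p)\le r-\frac n2+\frac d2+C\sqrt n.\tag{1.2}$$

It follows from a more precise bound (Theorem 4.5), which gives $3r/4+d/2+Cn$ on equally spaced grids and equals $\lceil(n+d-1)/2\rceil$ on the binary cube.

Our second result identifies an optimal constant. Let $\mathbb K=A^n$ with $|A|=m$, and let $R(p)$ be the ratio of the largest to the smallest *positive* value of $p$ on $\mathbb K$; zeros are allowed. We define a number $\theta(A)$ and prove (Theorem 4.3) that

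$$\operatorname{sos}(p)\le\theta(A)\,n+d+C_A\sqrt{n\log(2nR(p))}.\tag{1.3}$$

The last term is $o(n)$ if, for instance, $A\subset\mathbb Z$, $d$ is fixed, and $p$ has integer coefficients of $o(n)$ bits. Conversely, there are polynomials with $R(p)\le n^3$ and $\operatorname{sos}(p)\ge(\theta(A)-o(1))n$ (Theorem 3.2). They have degree at most $2m-2$, and are quadratic if $A\subset\mathbb Q$. For fixed $d\ge2$ and $n\to\infty$, the coefficients of $n$ compare as follows.

| $A$ | earlier upper bound | new upper bound, all $p$ | exact value when $R(p)=e^{o(n)}$ |
|---|---|---|---|
| $\{0,1\}$ | $1/2$ | $1/2$ | $1/2$ |
| $\{-1,0,1\}$ | $2$ | $4/3$ | $\theta\in[49/48,\,25/24]$ |
| $\{1,\dots,m\}$, $m$ large | $m-1$ | $3m/4+O(1)$ | $\theta=(2/\pi+o(1))m$ |

We do not know whether the dependence on $R(p)$ in (1.3) can be removed.

Both upper bounds are proved by constructing approximate Lagrange polynomials and then correcting the weights of their squares. For two-point sets, approximate interpolation in degree about $n/2$ is van Dam's oracle interrogation [8]; see [13] for the link between quantum queries and sums of squares. The constant $\theta(A)$ is an amortized cost, in the spirit of Belovs and Yolcu [3]. The proof of (1.2) uses the Cayley–Bacharach relation of the grid; such relations appear in Blekherman [4] as obstructions to sums of squares. For the lower bound, we show that a certificate of low degree would decompose a quadratic on a lattice into squares of exponential sums with few frequencies, and we construct a quadratic for which this is impossible.

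Section 2 fixes the notation and defines $\theta(A)$. Section 3 treats the relaxations of $\mathbb P$ and proves the lower bound. Section 4 contains the representation theorems and the estimates of $\theta(A)$. Two technical proofs are left to the Appendix.

## 2. NOTATION AND DEFINITIONS

Norms of vectors are Euclidean unless otherwise indicated, $\succeq$ is the semidefinite order, and $\mathbf e(t):=e^{2\pi\mathrm it}$. The letters $c,C$ denote positive constants that may change from line to line.

**2.1. Functions on the grid.** Let $V_k=V_k(\mathbb K)\subset\mathbb R^{\mathbb K}$ consist of the restrictions of polynomials of degree at most $k$, with $V_k=0$ for $k<0$. Let $\Sigma_k$ be the cone of sums of squares of elements of $V_k$. It is closed, because the sum of the values of such a function is the trace of its Gram matrix in an orthonormal basis of $V_k$.

Division by the $g_i$ does not increase the total degree. Hence $\operatorname{sos}(p)\le k$ if and only if $p|_{\mathbb K}\in\Sigma_k$, and then (1.1) holds with $\deg g_ih_i\le\max\{2k,\deg p\}$. For even $m_i$, writing $h_i$ as a difference of sums of squares gives the form used in [16].

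Put $w(x):=\prod_i1/g_i'(x_i)$. For the standard scalar product of $\mathbb R^{\mathbb K}$,

$$\sum_{x\in\mathbb K}w(x)h(x)=0\quad(h\in V_{r-1}),\qquad V_k^\perp=wV_{r-1-k}.\tag{2.1}$$

Indeed, the monomials $x^\alpha$ with $\alpha_i<m_i$ and $|\alpha|\le k$ form a basis of $V_k$. If $|\alpha|<r$, then some $\alpha_i<m_i-1$, and the divided difference of $x_i^{\alpha_i}$ on $A_i$ vanishes. The second identity follows by counting dimensions. In one variable it is the duality of discrete orthogonal polynomials [6].

**2.2. The constant $\theta(A)$.** Let $A\subset\mathbb R$ have $m\ge2$ points. A **loop** on $A$ is a series $P(z)=\sum_{j\ge0}P_jz^j$ of real $A\times A$ matrices, holomorphic near the closed unit disc, such that

(L1) the columns of $P_j$ belong to $V_j(A)$ for every $j$, and $P(1)=I$;

(L2) each row $P_{a\cdot}(z)$ has norm at most $1$ when $|z|=1$.

The *cost* of the loop is $\max_aP'(1)_{aa}$, and $\theta=\theta(A)$ is the infimum of the costs.

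For example, let $D$ be the symmetric matrix that acts as multiplication by $j$ on $V_j(A)\ominus V_{j-1}(A)$. Then $Z(z):=z^D$ is a loop of cost $\max_aD_{aa}$. The column condition in (L1) says exactly that $Z^{-1}P$ has no pole at $0$.

Let $Y=Y(1)+(z-1)Q$ be a scalar, vector or matrix function, where $Q$ has real, square summable Taylor coefficients. We write $\mathcal D(Y)$ for the sum of the squares of all these coefficients; this is the local Dirichlet integral of [20]. If $Y$ is holomorphic near the closed disc, then

$$\mathcal D(Y)=\langle Y'(1),Y(1)\rangle+\int\frac{\|Y(z)\|^2-\|Y(1)\|^2}{|1-z|^2}.\tag{2.2}$$

Here $\int$ is the mean over the unit circle, and matrices carry the Frobenius norm. To see (2.2), expand $\|Y-Y(1)\|^2$ and use $\int2\operatorname{Re}(1-z^j)/|1-z|^2=j$.

The following duality statement is proved in the Appendix.

**Proposition 2.1.** *(a) There is a loop of cost $\theta$.*

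*(b) For every $\delta>0$ there are a positive probability vector $\mu$ on $A$, a real symmetric matrix $H$ with $\sum_a\mu_aH_{aa}\ge\theta-\delta$, and constants $C,s_0>0$ with the following property. For all $n$ and $k$, if $f=\sum_jv_j^2$ with $v_j\in V_k(A^n)$, then the vectors $u_j(x):=v_j(x)\prod_i\sqrt{\mu_{x_i}}$ satisfy*

$$\sum_j\langle u_j,(e^{sH})^{\otimes n}u_j\rangle\le e^{sk+Cs^2n}\max_{A^n}f,\qquad0\le s\le s_0.\tag{2.3}$$

## 3. THE DISCRETE OPTIMIZATION PROBLEM $\mathbb P$

**3.1. The SDP relaxations.** Let $2k\ge\deg p$. The relaxation $\mathbb Q_k$ of [16] minimizes $\Lambda(p)$ over the linear forms $\Lambda$ on $V_{2k}$ that are nonnegative on $\Sigma_k$ and satisfy $\Lambda(1)=1$. Its dual maximizes $\rho$ subject to $p-\rho\in\Sigma_k$.

The uniform measure on $\mathbb K$ is strictly feasible. So the two problems have the same value $p_k\le p^*$, and the dual is solvable when $p_k$ is finite. Thus $\mathbb Q_k$ is exact if and only if $\operatorname{sos}(p-p^*)\le k$, and $p_k<0$ whenever $p\notin\Sigma_k$.

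**3.2. A quadratic on a lattice.** The next lemma uses the gap, of order the square root of the dimension, that also underlies the lattice certificates of Aharonov and Regev [1].

**Lemma 3.1.** *Let $J,L\ge1$ be integers. There are an integer $S$, a quadratic polynomial $F$ with integer coefficients that is positive on $\mathbb Z^S$, and a rapidly decreasing function $\lambda:\mathbb Z^S\to\mathbb R$, such that $\sum_N\lambda(N)F(N)<0$, whereas $\sum_N\lambda(N)|q(N)|^2\ge0$ for every*

$$q(N)=\sum_{t\in T}(\alpha_t+\beta_t\cdot N)\,\mathbf e(t\cdot N),\qquad\alpha_t\in\mathbb C,\ \beta_t\in\mathbb C^S,\tag{3.1}$$

*where $T\subset\mathbb R^S/\mathbb Z^S$ and $LT:=\{Lt\,|\,t\in T\}$ has at most $J$ elements.*

*Proof.* Take the autocorrelation of a nonzero smooth real radial function supported in the ball of radius $1/3$ of $\mathbb R^{3J}$. After normalization it has the form $\kappa(|t|)$, where $\kappa$ is smooth and even, $\kappa(0)=1$, and $\kappa$ vanishes outside $[-2/3,2/3]$. In any dimension, $\kappa(|t|)$ is smooth. The matrix $(\kappa(|t-t'|))$ is positive semidefinite on any $3J$ points, since these embed isometrically in $\mathbb R^{3J}$.

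Let $\rho$ be the radius of the ball of volume $1/2$ in $\mathbb R^S$, so that $\rho^2\ge cS$. By the Minkowski–Hlawka theorem [7], some lattice $\Gamma^*$ of covolume $1$ has no nonzero vector shorter than $\rho$. Let $\Gamma$ be its dual. By comparison of volumes, some point $b$ is at distance at least $\rho$ from $\Gamma$. We work with $\Gamma$ and $\mathbb R^S/\Gamma^*$, and pass to lattice coordinates at the end. Put

$$\eta:=\frac\rho{JL},\qquad\varphi(t):=\kappa(|t|/\eta)\,\mathbf e(t\cdot b),\qquad\lambda(N):=\int_{\mathbb R^S}\varphi(t)\,\mathbf e(-t\cdot N)\,dt.$$

The function $\lambda$ is real and rapidly decreasing. Poisson summation gives

$$\Psi(t):=\sum_{N\in\Gamma}\lambda(N)\,\mathbf e(t\cdot N)=\sum_{u\in\Gamma^*}\varphi(t+u).$$

Near $t=0$ only the term $u=0$ contributes. Hence $\sum\lambda(N)=1$ and

$$\sum\lambda(N)|N-b|^2=\frac{S|\kappa''(0)|}{4\pi^2\eta^2},$$

which is bounded independently of $S$. For large $S$, the quadratic $F(N):=|N-b|^2-\rho^2/2$ therefore satisfies $\sum\lambda F<0$. It also satisfies $F\ge c(1+|N|^2)$ on $\Gamma$. Both properties survive a small perturbation, so after scaling we may assume that $F$ has integer coefficients in lattice coordinates.

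Now let $|LT|\le J$, and join two points of $T$ when their distance in the torus is less than $\eta$. Distinct points with $Lt=Lt'$ are at distance at least $\rho/L=J\eta$. A connected set of $J+1$ points would contain such a pair and have diameter less than $J\eta$. So every component has at most $J$ points.

Lift each component to $\mathbb R^S$ along a spanning tree. For lifts $t,t'$ in one component and $0\ne u\in\Gamma^*$, we have $|t-t'+u|\ge\rho-(J-1)\eta\ge\eta$. Thus $\Psi(t-t')$ equals $\varphi(t-t')$ within a component, and vanishes between different components.

This remains true if each $t$ is replaced by the three points $t$, $t+h\operatorname{Re}\beta_t$ and $t+h\operatorname{Im}\beta_t$, with $h$ small. The matrix $(\Psi(t-t'))$ on these points is block diagonal with positive semidefinite blocks. So $\sum\lambda|q_h|^2\ge0$ for every exponential sum $q_h$ with these frequencies. Using difference quotients, we obtain (3.1) as a limit of such sums as $h\to0$, and dominated convergence applies. □

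**3.3. Main lower bound.**

**Theorem 3.2.** *Let $\psi$ be a real polynomial that maps $A$ injectively into $\mathbb Z$, and let $\delta>0$. For all large $n$ there is a polynomial $p$ of degree at most $2\deg\psi$, whose values on $A^n$ are integers in $[1,Cn^2]$, such that*

$$\operatorname{sos}(p)>(\theta(A)-\delta)n.$$

*Here $C=C(A,\psi,\delta)$. In particular, $p_k<0<1\le p^*$ for the relaxations of order $k\le(\theta-\delta)n$. If $A\subset\mathbb Z$, then $p$ may be taken quadratic with integer coefficients of size $O(n^2)$.*

One can always take $\deg\psi\le m-1$, and $\deg\psi=1$ if $A\subset\mathbb Q$.

*Proof.* We prove the statement with $6\delta$ in place of $\delta$, and may assume $6\delta\le\theta$. After an affine change of $\psi$, the differences $\psi(a)-\psi(a')$ have greatest common divisor $1$. Let $B$ be the largest of them. Take $\mu$ and $H$ from Proposition 2.1(b), and let $H_0$ be the diagonal part of $H$.

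*Step 1: the constants.* Choose a finite family $\Xi\subset\mathbb C^A$ such that the matrices $\xi\xi^*$ span the Hermitian matrices and add up to $I$. Any spanning family can be so normalized by applying $(\sum\xi\xi^*)^{-1/2}$; this is the informationally complete measurement of quantum tomography. Fix a linear map $X\mapsto(X[\xi])_{\xi\in\Xi}$, real on Hermitian matrices, with $X=\sum_\xi X[\xi]\,\xi\xi^*$. Comparing Taylor expansions gives

$$\sum_\xi e^{sX[\xi]}\,\xi\xi^*\preceq e^{Cs^2}e^{sX},\qquad0\le s\le1,\tag{3.2}$$

uniformly for Hermitian $X$ with $\|X\|\le\|H\|$.

Let $U_\tau:=\operatorname{diag}(\mathbf e(\tau\psi(a)))$. Since $\psi$ is injective on $A$,

$$(U_\tau^*HU_\tau)[\xi]=H_0[\xi]+\sum_{0<|l|\le B}h_l(\xi)\,\mathbf e(l\tau),\qquad|h_l(\xi)|\le C_1.$$

Put $\varepsilon:=\delta/(BC_1)$, $J:=\lceil4B/\varepsilon^2\rceil$ and $L:=B!$. Take $S,F,\lambda$ from Lemma 3.1.

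*Step 2: the polynomial.* Let $W\ge2$ be an integer and let $W^S$ divide $n$. Let $c_1,\dots,c_n$ run through $\{0,\dots,W-1\}^S$, taking each value equally often. Define

$$\ell(x):=\sum_i\psi(x_i)c_i-N_0,\qquad p(x):=F(\ell(x)).$$

Let $\pi_N$ be the probability that $\ell=N$ under $\mu^{\otimes n}$, and choose $N_0\in\mathbb Z^S$ so that $\pi_0=\max_N\pi_N$. For fixed $W$, the polynomial $p$ has the required degree and values. If $A\subset\mathbb Z$ and $\psi$ is affine, a constant integer multiple of $p$ has integer coefficients of size $O(n^2)$.

Keep $W$ fixed. The unit vectors occur among the $c_i$, so the characteristic function of $\ell$ is bounded by $e^{-cn|t|^2}$ on $[-1/2,1/2]^S$. Fourier inversion gives $\pi_N-\pi_0=O(|N|n^{-(S+1)/2})$, and Chebyshev's inequality gives $\pi_0\ge cn^{-S/2}$. Therefore

$$\pi_N/\pi_0\to1\quad(n\to\infty)\qquad\text{for each }N.\tag{3.3}$$

We claim that for some $W$, we have $\operatorname{sos}(p)>(\theta-5\delta)n$ for all large multiples $n$ of $W^S$. The theorem then follows by adding fewer than $W^S$ unused variables. Suppose instead that for every $W$ there are arbitrarily large $n$ with $p=\sum_jv_j^2$ on $A^n$, where $v_j\in V_k$ and $k\le(\theta-5\delta)n$.

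*Step 3: transfer to the lattice.* Define $u_j$ as in Proposition 2.1. For an index $\nu=(j,\xi_1,\dots,\xi_n)$ with $\xi_i\in\Xi$, write $\xi=\xi_1\otimes\dots\otimes\xi_n$ and set

$$q_\nu(N):=\pi_0^{-1/2}\sum_{x:\,\ell(x)=N}\overline{\xi(x)}\,u_j(x).$$

Since $\sum\xi\xi^*=I$,

$$\sum_\nu|q_\nu(N)|^2=F(N)\,\pi_N/\pi_0.\tag{3.4}$$

The Fourier transform $\hat q_\nu(t)=\sum_Nq_\nu(N)\mathbf e(-t\cdot N)$ satisfies $|\hat q_\nu(t)|^2=|\xi^*\mathbf U_t^*u_j|^2/\pi_0$, where $\mathbf U_t:=\bigotimes_iU_{t\cdot c_i}$. Tensor products preserve the order on positive semidefinite matrices, so (3.2) yields

$$\sum_\nu e^{s\sum_iX_i[\xi_i]}|\hat q_\nu(t)|^2\le\frac{e^{Cs^2n}}{\pi_0}\sum_j\Big\langle u_j,\mathbf U_t\Big(\bigotimes_ie^{sX_i}\Big)\mathbf U_t^*u_j\Big\rangle.$$

We use this twice. For $X_i=U_{t\cdot c_i}^*HU_{t\cdot c_i}$, the last sum is at most $e^{sk+Cs^2n}\max p$, by (2.3). For $X_i=-H_0$, it is at most

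$$\Big(\sum_a\mu_ae^{-sH_{aa}}\Big)^n\max p\le e^{-s(\theta-\delta)n+Cs^2n}\max p.$$

By Markov's inequality, for each $t$ the indices $\nu$ with

$$\sum_i(U_{t\cdot c_i}^*HU_{t\cdot c_i})[\xi_i]\ge(\theta-4\delta)n\qquad\text{or}\qquad\sum_iH_0[\xi_i]\le(\theta-2\delta)n$$

contribute at most $2\pi_0^{-1}e^{-s\delta n+Cs^2n}\max p$ to $\sum_\nu|\hat q_\nu(t)|^2$. For a small fixed $s$, this tends to $0$ as $n\to\infty$. For every other index $\nu$, the point $t$ belongs to

$$\Omega_\nu:=\Big\{t\in\mathbb R^S/\mathbb Z^S\ \Big|\ \sum_i\sum_{0<|l|\le B}h_l(\xi_i)\,\mathbf e(lt\cdot c_i)<-2\delta n\Big\}.$$

Let $q'_\nu$ be the sequence with Fourier transform $1_{\Omega_\nu}\hat q_\nu$. By Parseval's identity and (3.3), we can choose $n=n(W)$ so large that

$$\sum_\nu\|q_\nu-q'_\nu\|_2^2\le1/W,\qquad\pi_N/\pi_0\ge1-1/W\quad(|N|\le W).\tag{3.5}$$

*Step 4: the sets $\Omega_\nu$ are small.* This is the usual large sieve argument. Fix $\nu$. If $t\in\Omega_\nu$, then for some $l$ the point $\tau=lt$ satisfies

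$$\Big|\frac1n\sum_ih_l(\xi_i)\,\mathbf e(\tau\cdot c_i)\Big|\ge\varepsilon C_1.\tag{3.6}$$

For fixed $l$, consider $M$ solutions of (3.6) at mutual sup-distance at least $1/(\varepsilon^2W)$ in the torus. For two of them, summing a geometric series gives $|n^{-1}\sum_i\mathbf e((\tau-\tau')\cdot c_i)|\le\varepsilon^2/2$. Adding the $M$ inequalities (3.6) and applying Cauchy–Schwarz in $i$, we get $M^2\varepsilon^2\le M+M^2\varepsilon^2/2$. Hence $M\le2/\varepsilon^2$.

Choose a maximal such family for each $l$. Let $T_\nu$ consist of all $t$ such that, for some $l$, the point $lt$ lies in the family chosen for $l$. Then $|LT_\nu|\le J$ and $|T_\nu|\le JL^S$. Every point of $\Omega_\nu$ is within sup-distance $1/(\varepsilon^2W)$ of $T_\nu$.

*Step 5: the contradiction.* From now on, implied constants do not depend on $W$. Fix a real Schwartz function $\chi_0$ on $\mathbb R^S$ with $\chi_0(0)=1$ and compactly supported Fourier transform, and put $\chi(N):=\chi_0(N/W)$.

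The Fourier transform $\gamma_\nu$ of $\chi q'_\nu$ is supported within distance $O(1/W)$ of $T_\nu$, hence on a set of measure $O(W^{-S})$. By (3.4) and (3.5),

$$\sum_\nu\|\gamma_\nu\|_2^2\le2\sum_N\chi(N)^2F(N)+O(1)=O(W^{S+2}),$$

and therefore $\sum_\nu\|\gamma_\nu\|_1^2=O(W^2)$.

In the formula $\chi(N)q'_\nu(N)=\int\gamma_\nu(t)\mathbf e(t\cdot N)\,dt$, replace $\mathbf e(t\cdot N)$ by its first order Taylor polynomial in $t$ at a nearest point of $T_\nu$. The result $\tilde q_\nu$ has the form (3.1). The error is $O(|N|^2W^{-2}\|\gamma_\nu\|_1)$, so

$$\sum_\nu|\chi(N)q'_\nu(N)-\tilde q_\nu(N)|^2=O(|N|^4W^{-2}).$$

Together with (3.4) and (3.5), this shows that $F_W:=\sum_\nu|\tilde q_\nu|^2$ converges pointwise to $F$ as $W\to\infty$, and that $F_W(N)=O(1+|N|^4)$. Lemma 3.1 gives $\sum\lambda F_W\ge0$. Dominated convergence then gives $\sum\lambda F\ge0$, a contradiction. □

## 4. REPRESENTATIONS OF LOW DEGREE ON $\mathbb K$

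Both representation theorems rest on the following form of a diagonal dominance criterion of Kaykobad [14].

**Lemma 4.1.** *Let $p\ge0$ on $\mathbb K$ and $Y:=\{y\in\mathbb K\,|\,p(y)>0\}$. Suppose that functions $q_y\in V_k$, $y\in Y$, satisfy $q_y(y)=1$ and*

$$\sum_{y\in Y\setminus\{x\}}p(y)q_y(x)^2\le p(x)\qquad(x\in\mathbb K).$$

*Then $p\in\Sigma_k$.*

*Proof.* The map $c\mapsto\big(1-\sum_{y\ne x}c_yp(y)q_y(x)^2/p(x)\big)_{x\in Y}$ sends $[0,1]^Y$ into itself. By Brouwer's theorem it has a fixed point $c$. Then $p=\sum_yc_yp(y)q_y^2$ on $Y$, and both sides vanish off $Y$. □

**4.1. The optimal constant on $A^n$.** We first construct approximate Lagrange polynomials.

**Proposition 4.2.** *For $n\ge1$ and $0<\varepsilon\le1/2$ there are $k\le\theta n+C_A\sqrt{n\log(2n/\varepsilon)}$ and functions $l_y\in V_k(A^n)$, $y\in A^n$, such that*

$$\sum_y(l_y(x)-\delta_{xy})^2\le\varepsilon^2\qquad(x\in A^n).$$

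*Proof.* Let $P$ be a loop of cost $\theta$, and write $z=e^{s+\mathrm i\omega}$ with $|\omega|\le\pi$. The function $\|P_{a\cdot}(z)\|^2$ is smooth and even in $\omega$, and is at most $1$ for $s=0$. Its $s$-derivative at $s=\omega=0$ is $2P'(1)_{aa}\le2\theta$. Hence, for suitable $C_0$ and $s_1\le1$ and for $0\le s\le s_1$,

$$\|P_{a\cdot}(z)\|^2\le\exp\big(2\theta s+C_0s(s+\omega^2)\big),\qquad|(1+z)/2|^2\le\exp(2s-\omega^2/10).$$

Choose $s$ with $s^2n=\log(2n/\varepsilon)$, so that $sn\ge1$. If $s>s_1$, the exact Lagrange polynomials will do, provided $C_A\ge m/s_1$. Otherwise put $M:=\lceil10C_0sn\rceil$ and

$$\Big(\frac{1+z}2\Big)^MP(z)^{\otimes n}=\sum_j\mathbf P_jz^j.$$

The columns of $\mathbf P_j$ lie in $V_j(A^n)$, and $\sum_j\mathbf P_j=I$. On $|z|=e^s$, each row of the left side has norm at most $\exp(\theta sn+C_1s^2n)$, with $C_1=C_1(A)$.

Let $k:=\lceil\theta n+(C_1+1)sn\rceil$. By Cauchy's estimate, each row of $\sum_{j>k}\mathbf P_j$ has norm at most $s^{-1}e^{-s^2n}\le\varepsilon$. Take for $l_y$ the columns of $\sum_{j\le k}\mathbf P_j$. □

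**Theorem 4.3.** *Let $p$ have degree at most $d$ and be nonnegative, and not identically zero, on $A^n$. Then*

$$\operatorname{sos}(p)\le\theta(A)\,n+d+C_A\sqrt{n\log(2nR(p))}.$$

*Proof.* Apply Proposition 4.2 with $\varepsilon=1/(2\sqrt{R(p)})$, so that $l_y(y)\ge1/2$. For $p(y)>0$, put $q_y:=p\,l_y/(p(y)l_y(y))\in V_{k+d}$. Then

$$\sum_{y\in Y\setminus\{x\}}p(y)q_y(x)^2\le4R(p)\,p(x)\sum_{y\ne x}l_y(x)^2\le p(x),$$

and Lemma 4.1 applies. □

**Corollary 4.4.** *Fix $A$ and $d$, with $d\ge2m-2$, or with $d\ge2$ and $A\subset\mathbb Q$. Let $n^3\le R_n\le e^{o(n)}$, and consider polynomials of degree at most $d$ on $A^n$.*

*(i) The maximum of $\operatorname{sos}(p)$ over nonnegative $p$ with $R(p)\le R_n$ is $(\theta+o(1))n$.*

*(ii) If $A\subset\mathbb Z$, the least $k$ such that $\mathbb Q_k$ is exact for all $p$ with integer coefficients bounded by $R_n$ in absolute value is $(\theta+o(1))n$.*

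*(iii) For each $\delta>0$ there is $c>0$ such that, for large $n$ and $k\ge(\theta+\delta)n$, every $p$ with real coefficients satisfies $p^*-p_k\le e^{-cn}(\max_{A^n}p-p^*)$.*

*Proof.* Parts (i) and (ii) combine Theorems 3.2 and 4.3. In (ii), the values of $p-p^*$ are integers of size at most $n^{O(1)}R_n$. For (iii), apply Theorem 4.3 to $p-p^*+e^{-cn}(\max p-p^*)$, whose ratio is at most $1+e^{cn}$. □

**4.2. Arbitrary grids and arbitrary coefficients.** Define the **peak degree** $\sigma(\mathbb K)$ as the least integer $\sigma$ such that for every $y\in\mathbb K$, some $h\in V_\sigma$ satisfies $|h|\le|w|$ on $\mathbb K$, with equality at $y$. It is subadditive under products of grids. It vanishes when all $m_i=2$, since $|w|$ is then constant.

**Theorem 4.5.** *Let $p$ have degree at most $d$ and be nonnegative on $\mathbb K$. Then*

$$\operatorname{sos}(p)\le\Big\lceil\frac{r+\sigma(\mathbb K)+d-1}2\Big\rceil.\tag{4.1}$$

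*Moreover, with an absolute constant $C$:*

*(i) for every grid, $\operatorname{sos}(p)\le r-n/2+d/2+C\sqrt n$;*

*(ii) for $\mathbb K=\{-1,0,1\}^n$, $\operatorname{sos}(p)\le4n/3+d/2+C\sqrt n$;*

*(iii) if every $A_i$ is equally spaced, $\operatorname{sos}(p)\le3r/4+d/2+9n$.*

*Proof.* Let $k$ be the right side of (4.1). As $\Sigma_k$ is closed, we may assume $p>0$ on $\mathbb K$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathbb K}$ onto $p^{-1/2}V_k$. By (2.1), its kernel consists of the vectors $u=p^{1/2}wv$ with $v\in V_{r-1-k}$.

Given $y$, take $h$ as in the definition of $\sigma(\mathbb K)$. Then $hpv^2\in V_{r-1}$, so the values of $whpv^2$ add up to zero. They are bounded in modulus by $u^2$, with equality at $y$. Hence $u(y)^2\le\sum_{x\ne y}u(x)^2$ for every $u\in\ker\Pi$, which means that $\Pi_{yy}\ge1/2$.

The functions $q_y(x):=\sqrt{p(x)/p(y)}\;\Pi_{xy}/\Pi_{yy}$ belong to $V_k$, and

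$$\sum_{y\ne x}p(y)q_y(x)^2\le4p(x)\sum_{y\ne x}\Pi_{xy}^2=4p(x)\,\Pi_{xx}(1-\Pi_{xx})\le p(x).$$

Lemma 4.1 gives (4.1). It remains to estimate $\sigma(\mathbb K)$.

(i) We show that $\sigma(\mathbb K)\le r-n+O(\sqrt n)$. Fix $y\in\mathbb K$. Let $A_i'$ consist of $y_i$ and its one or two neighbors in $A_i$, and put

$$\tau_i(t):=\prod_{a\in A_i\setminus A_i'}\frac{t-a}{y_i-a},\qquad b_i(t):=\frac{|g_i'(y_i)|}{|g_i'(t)|\,\tau_i(t)}\quad(t\in A_i').$$

It suffices to find $q$ with $q(y)=1$ and $|q(x)|\le\prod_ib_i(x_i)$ on $\mathbb K':=\prod_iA_i'$, for we can then take $h=|w(y)|\,q\prod_i\tau_i(x_i)$. Let $n'$ be the number of indices for which $y_i$ has two neighbors. Since $\sum_i\deg\tau_i=r-n-n'$, we need $\deg q\le n'+O(\sqrt n)$.

If $y_i$ is an endpoint of $A_i$, then $b_i=\tau_i^{-2}\ge1$ on $A_i'$. Otherwise, drop the index $i$ and write $y=\alpha_-y^-+\alpha_+y^+$ as a convex combination of the two neighbors. Then $b_\pm:=b(y^\pm)=\alpha_\pm/\tau(y^\pm)^2$. As $\log\tau$ is concave between the neighbors,

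$$\alpha_-\log(b_-/\alpha_-)+\alpha_+\log(b_+/\alpha_+)\ge0.\tag{4.2}$$

By symmetry assume $b_-\le b_+$. Put $\gamma:=\min\{b_-,1/3\}$ and define

$$G(z,y^-):=\gamma,\qquad G(z,y):=\frac{\gamma+(1-3\gamma)z+z^2}{1+(1-3\gamma)z+\gamma z^2},\qquad G(z,y^+):=\gamma+\frac{(1-\gamma)(1-3\gamma)}{\alpha_+}\,z.$$

The middle function is holomorphic near the closed disc and has modulus $1$ on the circle. Its derivative at $z=1$ equals $1$, and its denominator there is at least $4/3$. So $G(e^{\mathrm i\omega},y)=e^{\mathrm i\omega}+O(\omega^2)$, uniformly in $\gamma$. Its Taylor series begins with $\gamma+(1-\gamma)(1-3\gamma)z$. Hence the coefficient of $z^j$ in $G(z,\cdot)$ belongs to $V_j(A')$ for every $j$.

We check that $|G(z,y^+)|\le b_+$ on the circle. This is clear if $\gamma=1/3$, so let $\gamma=b_-<1/3$. By (4.2) and Jensen's inequality, $b_+\ge1-\gamma$. By (4.2) and $e^t\ge1+t$,

$$\sqrt{\alpha_+b_+}\ge1-\alpha_-+\tfrac12\alpha_-\log(\alpha_-/\gamma)\ge1-e\gamma/2\ge1-3\gamma/2.$$

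Therefore

$$\alpha_+(b_+-\gamma)\ge\Big(1-\frac{3\gamma}2\Big)^2\,\frac{1-2\gamma}{1-\gamma}\ge(1-\gamma)(1-3\gamma),$$

as required. The last inequality reduces to $5\gamma^2\ge6\gamma^3$.

Let $\mathbf G(z,x)$ be the product of these functions over the $n'$ indices. Let $\mathcal J\ge0$ be a Jackson kernel, that is, an even trigonometric polynomial of degree at most $M$ with $\int_{-\pi}^\pi\mathcal J=1$ and $\int_{-\pi}^\pi\omega^2\mathcal J=O(M^{-2})$. The function

$$q_1(x):=\int_{-\pi}^\pi\mathcal J(\omega)\,e^{-\mathrm in'\omega}\,\mathbf G(e^{\mathrm i\omega},x)\,d\omega$$

lies in $V_{n'+M}(\mathbb K')$ and is bounded by $\prod_ib_i(x_i)$. Also $q_1(y)=1-O(n/M^2)\ge1/2$ for a suitable $M=O(\sqrt n)$.

The Hamming distance from $y$ belongs to $V_2(\mathbb K')$. Composing it with a Chebyshev polynomial gives $q_2$ of degree $O(\sqrt n)$ with $q_2(y)=1$ and $|q_2|\le1/2$ elsewhere on $\mathbb K'$. Then $q:=q_1q_2/q_1(y)$ has the required properties.

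(ii) Repeat the construction with $A_i'=A_i$ and $\tau_i=1$. If $y_i=\pm1$, then $b_i\ge1$. If $y_i=0$, then $b_\pm=1/2$, and we take $G(z,\pm1):=1/2$ and $G(z,0):=(1+2z^2)/(2+z^2)$. Now $G(e^{\mathrm i\omega},0)=e^{2\mathrm i\omega/3}+O(\omega^2)$. With $\lceil2n'/3\rceil$ in place of $n'$ in the definition of $q_1$, we get $q_1(y)=1-O(n/M^2+1/M)$. Hence $\sigma(\mathbb K)\le2n/3+O(\sqrt n)$.

(iii) In §6.2 we show that $\sigma(A)\le(m-1)/2+17$ for an equally spaced set of $m$ points. By subadditivity, $\sigma(\mathbb K)\le r/2+17n$. □

**4.3. The size of $\theta(A)$.**

**Proposition 4.6.** *(a) $(m-1)/2\le\theta(A)\le m-3/2$, and the first inequality is strict if $m\ge3$.*

*(b) $49/48\le\theta(\{-1,0,1\})\le25/24$.*

*(c) $\theta(\{1,\dots,m\})\le2m/\pi$, and $\theta(\{1,\dots,m\})/m\to2/\pi$ as $m\to\infty$.*

*Proof.* Let $P$ be an optimal loop. By (2.2) and (L2), $\mathcal D(P_{a\cdot})\le\theta$ for every row. The Taylor coefficients of $(I-P)/(1-z)$ are $I-P_0-\dots-P_j$. Averaging over the rows with a positive probability vector $\mu$, and then summing by columns, we obtain

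$$\theta\ge\sum_{j=0}^{m-2}\sum_{y\in A}\operatorname{dist}_{L^2(\mu)}(\delta_y,V_j)^2=\sum_{j=0}^{m-2}\sum_{y\in A}\mu_y\big(1-\Pi_j^\mu(y,y)\big),\tag{4.3}$$

where $\Pi_j^\mu$ is the orthogonal projection onto $\sqrt\mu\,V_j$.

(a) For uniform $\mu$, the right side of (4.3) is $(m-1)/2$. The same is true for $\mu$ proportional to $|w|$, because (2.1) then gives $\Pi_j^\mu(y,y)+\Pi_{m-2-j}^\mu(y,y)=1$.

If $\theta=(m-1)/2$, then column $y$ of $P_0$ is the best constant approximation $\mu_y$ of $\delta_y$ for both measures. So $|w|$ is constant. For $m\ge3$ this is false, as one sees by comparing the two smallest points of $A$. The upper bound follows from Theorems 3.2 and 4.5(i).

(b) For $\mu=(7,10,7)/24$, the two terms of (4.3) are $378/576$ and $210/576$. Their sum is $49/48$.

For the upper bound, let $v\in\mathbb R^2$ with $\|v\|<1$, put $e_1=(1,0)$, and define

$$\Phi_v(u):=e_1+\frac{1-u}{1+cu}(v-e_1),\qquad1+c:=\frac{1-\|v\|^2}{1-v_1}.$$

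Then $|c|<1$, and $\|\Phi_v\|=1$ on the unit circle. Moreover $\Phi_v(0)=v$, $\Phi_v(1)=e_1$, and the first coordinate of $\Phi_v'(1)$ is $(1-v_1)^2/(1-\|v\|^2)$. With $a=6/11$ and $b=2/5$, set

$$(f_1,\sqrt2f_2):=\Phi_{(a,\sqrt2b)}(z^2),\qquad(f_3,f_4/\sqrt2):=\Phi_{(b,a/\sqrt2)}(z^2),$$

$$P(z):=\begin{bmatrix}(f_1+z)/2&f_2&(f_1-z)/2\\f_4/2&f_3&f_4/2\\(f_1-z)/2&f_2&(f_1+z)/2\end{bmatrix}.$$

The columns of $P_0$ are constant, those of $P_1$ are affine, $P(1)=I$, and the rows have norm $1$ on the circle. So $P$ is a loop. The diagonal entries of $P'(1)$ are $1/2+625/1157$ and $726/697$, both less than $25/24$.

(c) Let $\mathcal L$ be the matrix of the quadratic form $\sum_{x=1}^{m-1}x(m-x)(q(x+1)-q(x))^2$. It preserves each $V_j$ and multiplies the coefficient of $x^j$ by $j(j+1)$. Hence $\mathcal L=D(D+I)$, and $\sqrt{\mathcal L}-I\preceq D\preceq\sqrt{\mathcal L}$.

We have $\mathcal L\preceq(m^2/4)\Delta$, where $\Delta$ is the Laplacian of the $m$-cycle. As the square root is operator monotone,

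$$\theta\le\max_yD_{yy}\le\sum_{j=0}^{m-1}\sin(\pi j/m)=\cot(\pi/2m)\le2m/\pi.$$

For the lower bound, note that $\mathcal L/m^2$ is tridiagonal with slowly varying entries. For fixed $j$, the $(y,y)$ entry of its $j$th power is

$$\frac1\pi\int_0^\pi\big(4t(1-t)\sin^2\omega\big)^j\,d\omega+o(1),\qquad t=y/m,$$

uniformly in $y$. Approximating the square root by polynomials gives $D_{yy}/m=(4/\pi)\sqrt{t(1-t)}+o(1)$.

Take $\mu_y$ proportional to $(y(m+1-y))^{2l}$. Then $\sqrt\mu\,V_j\subset V_{j+2l}$, so (4.3) gives $\theta\ge\sum_y\mu_yD_{yy}-2l$. Let $m\to\infty$ and then $l\to\infty$. The measure concentrates at $t=1/2$, and the limit $2/\pi$ follows. □

## 5. CONCLUSION

For polynomials of fixed degree, the interpolation bound $r$ can be lowered by $n/2-O(\sqrt n)$ on every grid. On $A^n$, under the degree condition of Corollary 4.4 and for values of subexponential range, the worst-case degree is $(\theta(A)+o(1))n$. For $|A|\ge3$, this exceeds $r/2$ and falls short of $r$ by amounts linear in $n$. For unrestricted real coefficients, we have shown that the relative error of the relaxations becomes exponentially small beyond the same threshold. The order of exact convergence in that case is only located between the bounds of Theorems 3.2 and 4.5.

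## 6. APPENDIX

**6.1. Proof of Proposition 2.1.** Let $\mathcal P$ be the set of matrix functions $P=I+(z-1)Q$, with $Q$ in the Hardy space $H^2$ and with real coefficients, that satisfy the column condition of (L1). We identify $P$ with $Q$. The condition involves finitely many coefficients, so $\mathcal P$ is a closed affine subspace of a Hilbert space, and its polynomial elements are dense.

Let $\mathcal W$ be the convex set of families $W=(W_a)_{a\in A}$ of cosine polynomials, positive on the unit circle, with $\sum_aW_a(1)=1$. By the Fejér–Riesz theorem, $W_a=|\phi_a|^2$, where $\phi_a$ is a real polynomial without zeros in the closed disc and $\phi_a(1)>0$. Put

$$\mathcal E(P,W):=\sum_a\big[\mathcal D(\phi_aP_{a\cdot})-\mathcal D(\phi_a)\big].$$

This is convex and continuous in $P$. If $P$ is holomorphic near the closed disc, then (2.2) gives, for every real polynomial $\phi$,

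$$\mathcal D(\phi P_{a\cdot})-\mathcal D(\phi)=\phi(1)^2P'(1)_{aa}+\int|\phi|^2\,\frac{\|P_{a\cdot}\|^2-1}{|1-z|^2}.\tag{6.1}$$

By density, the left side is a linear function of $|\phi|^2$ for every $P\in\mathcal P$. So $\mathcal E$ is affine in $W$. By (6.1) and (L2),

$$\vartheta:=\sup_{W\in\mathcal W}\,\inf_{P\in\mathcal P}\mathcal E(P,W)\le\theta.$$

*Proof of (a).* The sets $\{P\,|\,\mathcal E(P,W)\le\vartheta+\varepsilon\}$, for $W\in\mathcal W$ and $\varepsilon>0$, are weakly closed. For $W_a\equiv1/m$ they are weakly compact, since then $\mathcal E=\|Q\|^2/m$. Any finitely many of them intersect, for otherwise finite-dimensional separation would give a convex combination $W$ with $\inf_P\mathcal E(P,W)>\vartheta$. So some $P\in\mathcal P$ satisfies $\mathcal E(P,W)\le\vartheta$ for all $W$.

By linearity and a passage to the limit, each row $Y=P_{a\cdot}$ satisfies

$$\mathcal D(\phi Y)\le\mathcal D(\phi)+\vartheta\,\phi(1)^2\tag{6.2}$$

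for all real polynomials $\phi$. Taking $\phi=(1-z)\phi_1$ gives $\int|\phi_1|^2(\|Y\|^2-1)\le0$ for all real polynomials $\phi_1$. As $\|Y\|$ is even on the circle, it follows that $\|Y\|\le1$ in the disc.

By continuity, (6.2) now also holds for $\phi=(1-t)/(1-tz)$ with $0<t<1$. Here $\mathcal D(\phi)=t^2/(1-t^2)$. The inequality $\|f\|_{H^2}^2\ge(1-t^2)|f(t)|^2$ gives

$$\mathcal D(\phi Y)\ge\frac{(1+t-Y_a(t))^2}{1-t^2}.$$

Therefore $2t(1-Y_a(t))\le\vartheta(1-t^2)$. So $Y(t)$ tends to the $a$th unit vector as $t\uparrow1$, and

$$\kappa(Y):=\limsup_{t\uparrow1}\frac{1-\|Y(t)\|^2}{1-t^2}\le\vartheta.$$

We make $Y$ rational by Schur's algorithm. Consider holomorphic maps $Y$ from the disc to the closed unit ball, with real coefficients, with a radial limit $Y(1)$ of norm $1$, and with $\kappa(Y)<\infty$. We claim that for each $N$ there is a rational map $\tilde Y$ of this kind with the same first $N$ Taylor coefficients, the same value at $1$, and $\kappa(\tilde Y)\le\kappa(Y)$.

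If $N=0$ or $Y$ is constant, take $\tilde Y\equiv Y(1)$. Otherwise $b:=Y(0)$ lies in the open ball. Let $\varphi$ be the rational involution of the ball that exchanges $b$ and $0$. It satisfies [21, Theorem 2.2.2]

$$1-\|\varphi(v)\|^2=\frac{(1-\|b\|^2)(1-\|v\|^2)}{|1-\langle v,b\rangle|^2}.$$

By the Schwarz lemma, $\varphi\circ Y=zY^{(1)}$ with $Y^{(1)}$ of the same kind. The identity gives $1+\kappa(Y^{(1)})=c\,\kappa(Y)$, where $c>0$ depends only on $b$ and $Y(1)$. So $\tilde Y:=\varphi(z\tilde Y^{(1)})$ proves the claim by induction.

Apply the claim with $N=m$ to each row of $P$. A bounded rational function has no pole in the closed disc, and for the new row $a$ we have $\kappa(\tilde Y)=\tilde Y_a'(1)$. We obtain a loop of cost at most $\vartheta$. Thus $\vartheta=\theta$, and (a) holds.

*Proof of (b).* Choose $W$ with $\inf_P\mathcal E(P,W)\ge\theta-\delta$. Put $\Phi:=\operatorname{diag}(\phi_a)$ and $\mu_a:=\phi_a(1)^2$.

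We first factor $\Phi Z=UO$ into real polynomial matrices, with $U$ unitary on the circle, $U(1)=I$ and $\det O=\det\Phi$. Start from $O=\Phi Z$. As long as $O(0)$ is singular, take a real unit vector $u$ with $u^TO(0)=0$, and divide $O$ on the left by $I+(z-1)uu^T$. Each step removes one factor $z$ from the determinant, so the process ends with the required factorization.

The function $P:=\Phi^{-1}U\Phi(1)=ZO^{-1}\Phi(1)$ belongs to $\mathcal P$. Let $\chi$ be the real polynomial without zeros in the closed disc such that $|\chi|^2=\sum_aW_a$ on the circle and $\chi(1)=1$. Put $G:=U^{-1}\Phi/\chi$. Applying (2.2) to $U\Phi(1)$, $\Phi$ and $\chi$, we find

$$-\langle G'(1),G(1)\rangle=\sum_a\mu_aU'(1)_{aa}-\sum_a\phi_a'(1)\phi_a(1)+\chi'(1)=\mathcal E(P,W)+\mathcal D(\chi)\ge\theta-\delta.\tag{6.3}$$

Let $f=\sum_jv_j^2$ with $v_j\in V_k(A^n)$. Since $z^k(Z^{-1})^{\otimes n}v_j$ is a polynomial in $z$ and $G=OZ^{-1}/\chi$, the function $z^kG(z)^{\otimes n}v_j$ is holomorphic near the closed disc. On the circle, $G^*G$ is diagonal with trace $1$, so $\sum_j\|G^{\otimes n}v_j\|^2$ is an average of values of $f$. The maximum principle gives

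$$\sum_j\|G(e^{-s/2})^{\otimes n}v_j\|^2\le e^{sk}\max f.\tag{6.4}$$

Define the real symmetric matrix $H$ by

$$M_s:=\Phi(1)^{-1}G(e^{-s/2})^TG(e^{-s/2})\Phi(1)^{-1}=I+sH+O(s^2).$$

By (6.3), $\sum_a\mu_aH_{aa}\ge\theta-\delta$. The left side of (6.4) equals $\sum_j\langle u_j,M_s^{\otimes n}u_j\rangle$, and $e^{sH}\preceq e^{Cs^2}M_s$ for small $s$. This proves (2.3). □

**6.2. The peak degree of an equally spaced set.** We may take $A=\{0,\dots,m-1\}$, so that $1/|w(x)|=x!\,(m-1-x)!$. If $m<36$, the trivial bound $\sigma(A)\le m-1$ suffices. Let $m\ge36$, and put $L:=\lfloor m/2\rfloor-4\ge3m/8$ and $E:=m-L\le(m-1)/2+5$. We show that $\sigma(A)\le E$.

For $0\le a\le E$ and $x\in A$, put

$$\phi_a(x):=(x)_a\,(m-1-x)_{E-a}\,/\,|w(x)|\ge0,$$

where $(x)_a$ is the falling factorial. Given $y\in A$, it suffices to find a nonzero nonnegative combination of the $\phi_a$ that is maximal at $y$. By symmetry we may assume $y\ge1$.

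For $1\le x\le m-1$, a direct computation gives

$$\phi_a(x)-\phi_a(x-1)=c(x)\,(x)_a(m-x)_{E-a}\,(a-\alpha(x)),$$

where $c(x)>0$ does not depend on $a$, and

$$\alpha(x):=x-L\xi(x),\qquad\xi(x):=\frac{x^2}{x^2+(m-x)^2}.$$

With $v:=2\sqrt{\xi(1-\xi)}\le1$, we have $\alpha'=1-v(1+v)L/m\ge8/m$. So $\alpha$ increases from $0$ to $E$ on $[0,m]$.

Let $a:=\lfloor\alpha(y)\rfloor\le E-1$, and write $u:=\alpha(x)-a$ and $X:=x-a=u+L\xi$. The increments of $\phi_a$ and $\phi_{a+1}$ are both nonnegative where $u<0$, and both nonpositive where $u\ge1$. Where $0\le u<1$, the increment of $\phi_a+\lambda\phi_{a+1}$ is a nonnegative multiple of $\lambda-T(x)$, with

$$T(x):=\frac{(L+1-X)\,u}{X\,(1-u)}.$$

Hence $\phi_a+T(y)\phi_{a+1}$ is maximal at $y$, provided $T$ is nondecreasing on the interval spanned by the integers $x\in[1,m-1]$ with $0\le u<1$.

At these integers $0<X<L+1$, so $1\le X\le L$ on the whole interval. In its interior,

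$$(\log T)'\ge4\alpha'-\frac1X-\frac1{L+1-X}.$$

If $v\le3/5$, then $4\alpha'>2$ and the right side is positive. If $v>3/5$, then

$$\frac1X+\frac1{L+1-X}\le\frac1{L\xi(1-\xi)}=\frac4{Lv^2}<\frac{12}L\le\frac{32}m\le4\alpha'.$$

In both cases $T$ is increasing, as required. □
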